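# Sharp Exponents for the Size of the Weights in Node Fault Injection Training

Claude

*Autonomous unpublished manuscript*

***Abstract*—On-line node fault injection (dropout) with weight decay is known to keep the weights of a one-hidden-layer logistic network bounded. We determine how the best possible bound depends on the decay constant $\alpha$, at every fixed depth, in the worst case over data sets in a unit cube. Put $\beta_j=\frac12(\frac32)^j$. For small step sizes and bounded initial weights, the weights $j$ layers below the output weights remain $O(\alpha^{-\beta_j})$. With at least three inputs and three nodes per hidden layer, for every small $\alpha$ there is a data set on which this order is reached with positive probability from any initial weights. Large weights can also be permanent. For a fault rate $p$ bounded away from one, the worst-case size of layer $j\ge1$ at a stationary point is $(\alpha\sqrt{\alpha+p})^{-\beta_{j-1}}$, up to a power of $\log(1/\alpha)$. This size occurs at strict local minima of networks of width at most three. For $p>0$ and the usual decreasing step sizes, training converges to these minima with positive probability.**

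***Keywords*—boundedness; dropout; lower bound; MLP; node fault; weight decay**

## I. Introduction

Switching off hidden nodes at random during training was proposed by Sequin & Clay [1] and Bolt [2] to make a multilayer perceptron (MLP) fault tolerant. It later became popular as dropout [3]. Convergence theorems for such algorithms, for instance that of White [4], leave open the possibility that the weights diverge, so a separate bound on the weights is needed.

Zhang *et al* [5] obtained such a bound from weight decay in the fault-free case. Ho, Leung, Sum & Lau [6] did the same for node fault injection with one hidden layer; see also [7]. For general architectures, Senen-Cerda & Sanders [8] enforce boundedness by projection. The bounds in [6] have order $\alpha^{-1}$ for the output weights and $\alpha^{-2}$ for the input weights. The latter becomes $\alpha^{-3}$ once the factor $d_i$ omitted from equation (42) there is restored. We know of no matching lower bounds.

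The natural guess for the true order is $\alpha^{-1/2}$. Every global minimizer of the objective function obeys this bound, and for homogeneous activations gradient training keeps the layers balanced [9]. For logistic nodes the guess is wrong. Number the weight layers $j=0,1,\dots$ from the output. As $\alpha\to0$, the worst-case exponents of $1/\alpha$ are as follows.

| | $j=1$ | $j=2$ | $j=3$ | general $j\ge1$ |
|---|---|---|---|---|
| During training with small steps, $0<p<1$ | 3/4 | 9/8 | 27/16 | $\frac12(\frac32)^j$ |
| At local minima, $p\le\alpha$ | 3/4 | 9/8 | 27/16 | $\frac12(\frac32)^j$ |
| At local minima, fixed $0<p<1$ | 1/2 | 3/4 | 9/8 | $\frac12(\frac32)^{j-1}$ |

Thus, for small steps, the bound of [6] can be improved to order $\alpha^{-3/4}$ and no further. A fixed fault rate delays the growth of the limiting weights by exactly one layer.

These are worst-case statements. Our examples use three inputs and at most three nodes per layer, and their data sets depend on $\alpha$. For decreasing step sizes we show that the bad events have positive probability, which rules out a better bound holding with probability one. We do not claim that they are likely.

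Three of our tools have precedents. Choosing the targets so that a given point becomes a local minimum is the method of Ding, Li & Sun [10], who treat the unregularized loss. Proving independence of network functions from their singularities follows Fefferman [11] and Fukumizu [12]. Convergence with positive probability to a reachable attractor is a principle of stochastic approximation [13]. What is new is a family of networks whose suitably rescaled Jacobian stays well conditioned while the layers grow at different rates.

Section II defines the model. Section III proves the upper bounds. Section IV constructs the networks, and Section V shows that training reaches them. Section VI concludes.

## II. Background

### A. Network Model

The data set is $\mathcal D=\{(\mathbf x_k,y_k)\}_{k=1}^N$, with repetitions allowed. Every sample in this paper satisfies $\mathbf x\in[-1,1]^n$ and $|y|\le1$. The MLP has $L\ge1$ hidden layers, each with at most $m$ nodes. Let $\sigma(u)=1/(1+\exp(-u))$ and $g(z)=z(1-z)$, so that $\sigma'=g(\sigma)$.

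A fault pattern $\mathbf b$ assigns $b_i^\ell\in\{0,1\}$ to each hidden node. Starting from $\tilde{\mathbf z}^0=\mathbf x$, define

$$\mathbf u^\ell=\mathbf A^\ell\tilde{\mathbf z}^{\ell-1}+\mathbf c^\ell,\qquad z_i^\ell=\sigma(u_i^\ell),\qquad \tilde z_i^\ell=b_i^\ell z_i^\ell,\qquad f_{\mathbf b}=\mathbf d^T\tilde{\mathbf z}^L. \tag{1}$$

The fault-free output is denoted by $f$. Let $\mathbf w_0=\mathbf d$, and let $\mathbf w_j$ collect the entries of $\mathbf A^{L+1-j}$ and $\mathbf c^{L+1-j}$. The whole weight vector is $\mathbf w$, and $\|\cdot\|$ is the Euclidean norm. The exponents $\beta_j=\frac12(\frac32)^j$ satisfy

$$1+\beta_0+\dots+\beta_{j-1}=2\beta_j. \tag{2}$$

### B. Training Algorithm and Objective Function

At each step a sample is drawn uniformly from $\mathcal D$, and each $b_i^\ell$ is zero with probability $p$. All these choices are independent. With $\omega=(\mathbf x,y,\mathbf b)$ and $e=y-f_{\mathbf b}$, the update is

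$$\mathbf w(t+1)=\mathbf w(t)+\mu(t)\mathbf M(\omega_t,\mathbf w(t)),\qquad \mathbf M(\omega,\mathbf w)=e\nabla f_{\mathbf b}-\alpha\mathbf w. \tag{3}$$

The step sizes $\mu(t)>0$ are deterministic. The mean of $\mathbf M$ is $-\nabla V$, where

$$V(\mathbf w)=\tfrac12E[e^2]+\tfrac\alpha2\|\mathbf w\|^2. \tag{4}$$

For $L=1$, (3) is the algorithm of [6], and (4) is its objective function up to a positive factor and an additive constant.

Throughout, $0<\alpha\le1$ and $0\le p\le\bar p$ for a fixed $\bar p<1$. Constants, including $C$ and those implied by $O(\cdot)$, depend only on $L,m,n,\bar p$. The value of $C$ may change from line to line.

## III. Upper Bounds

Let $\nabla_j$ be the gradient with respect to $\mathbf w_j$. For $j\ge1$ and $\ell=L+1-j$,

$$\mathbf w_j^T\nabla_jf_{\mathbf b}=\sum_i\frac{\partial f_{\mathbf b}}{\partial\tilde z_i^\ell}\,b_i^\ell\,\sigma'(u_i^\ell)\,u_i^\ell. \tag{5}$$

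Since $\sigma'(u)$ and $u\sigma'(u)$ are bounded, the chain rule gives

$$\|\nabla_jf_{\mathbf b}\|+|\mathbf w_j^T\nabla_jf_{\mathbf b}|\le C\prod_{k<j}\|\mathbf w_k\|. \tag{6}$$

### A. Weights During Training

*Theorem 1: Let $\bar\mu=\min\{1/(4m),\alpha^{2\beta_L-1}\}$. The following hold for $j=0,\dots,L$ and every sequence of samples and faults.*

*(i) If $\|\mathbf w(0)\|\le1$ and $\mu(t)\le\bar\mu$ for all $t$, then $\|\mathbf w_j(t)\|\le C\alpha^{-\beta_j}$ for all $t$.*

*(ii) If $\sum_t\mu(t)=\infty$ and $\mu(t)\le\bar\mu$ for large $t$, then $\limsup_t\|\mathbf w_j(t)\|\le C\alpha^{-\beta_j}$ for every $\mathbf w(0)$.*

**(Proof)** Consider a step with $\mu\le\bar\mu$, and mark updated quantities by $+$. We have $ef_{\mathbf b}=ey-e^2\le(1-e^2)/2$. Hence

$$\begin{aligned}\|\mathbf d^+\|^2&\le(1-\mu\alpha)\|\mathbf d\|^2+\mu(1-\mu\alpha)(1-e^2)+\mu^2me^2\\&\le(1-\mu\alpha)\|\mathbf d\|^2+\mu-\mu e^2/4.\end{aligned} \tag{7}$$

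This gives both claims for $j=0$.

Suppose that the layers $k<j$ obey their bounds, for all $t$ in case (i) and for large $t$ in case (ii). By (2), the right side of (6) is at most $C\Gamma$, where $\Gamma=\alpha^{1-2\beta_j}$. Since $\mu\Gamma\le1$, expanding the square gives

$$\|\mathbf w_j^+\|^2\le(1-\mu\alpha)\|\mathbf w_j\|^2+C_1\mu\Gamma(1+e^2)$$

for a constant $C_1$. Put $Y=\|\mathbf w_j\|^2+4C_1\Gamma\|\mathbf d\|^2$. By (7) the terms in $e^2$ cancel, leaving

$$Y^+\le(1-\mu\alpha)Y+5C_1\Gamma\mu.$$

So $Y(t)\le\max\{Y(0),5C_1\Gamma/\alpha\}$ in case (i), and $\limsup Y(t)\le5C_1\Gamma/\alpha$ in case (ii). Finally, $\Gamma/\alpha=\alpha^{-2\beta_j}$. **Q.E.D.**

### B. Weights at Stationary Points

Put $\alpha_p=\alpha\sqrt{\alpha+p}$ and $\Lambda=1+\log(1/\alpha)$.

*Theorem 2: Every stationary point of $V$ satisfies $\|\mathbf w_0\|\le\alpha^{-1/2}$ and*

$$\|\mathbf w_j\|\le C(\Lambda/\alpha_p)^{\beta_{j-1}},\qquad j=1,\dots,L. \tag{8}$$

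**(Proof)** Stationarity gives

$$\alpha\|\mathbf w_j\|^2=E[e\,\mathbf w_j^T\nabla_jf_{\mathbf b}]. \tag{9}$$

For $j=0$ the right side is $E[ef_{\mathbf b}]$. Therefore

$$E[e^2]+2\alpha\|\mathbf d\|^2+E[f_{\mathbf b}^2]=E[y^2]\le1.$$

Let $X=(\sum_id_i^2(z_i^L)^2)^{1/2}$. Given the sample and the faults in earlier layers, $f_{\mathbf b}$ has variance $p(1-p)X^2$. Thus $p(1-p)E[X^2]\le1$. Also $X^2\le1/\alpha$, and so $E[X^2]\le C/(\alpha+p)$.

Treating $|u|\le\Lambda$ and $|u|>\Lambda$ separately gives $|u|\sigma'(u)\le\Lambda\sigma(u)+\Lambda\alpha$. So for $j=1$, (5) is at most $C\Lambda(X+1)$ in absolute value. For $j\ge2$ it is at most $CX\prod_{1\le k<j}\|\mathbf w_k\|$, because $\|\partial f_{\mathbf b}/\partial\mathbf u^L\|\le X$. The Cauchy–Schwarz inequality in (9) now yields

$$\|\mathbf w_j\|^2\le C(\Lambda/\alpha_p)\prod_{1\le k<j}\|\mathbf w_k\|.$$

Induction and (2) give (8). **Q.E.D.**

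## IV. Networks With Large Weights

In the networks below, each layer strongly amplifies the amount by which its inputs fail to sum to one. For inputs very close to a certain surface, no node saturates. The error signal reaching a layer is then multiplied by the gains of all later layers, and this is what balances the decay of its weights.

### A. Construction

Work in $R^3$. Let $\mathbf 1=(1,1,1)^T$, $\mathbf P=\mathbf I-\mathbf 1\mathbf 1^T/3$ and $q(\mathbf z)=\mathbf 1^T\mathbf z-1$. Put $\mathbf z_*=\mathbf 1/3$ and $u_*=\sigma^{-1}(1/3)$. Given gains $\mathbf r=(r_1,\dots,r_{K+1})$, all at least 2, define the invertible affine maps

$$U_\ell(\mathbf z)=u_*\mathbf 1+\mathbf P\mathbf z+r_\ell\,q(\mathbf z)\mathbf 1. \tag{10}$$

Take three inputs and $K$ hidden layers of three nodes, with $\mathbf u^\ell=U_\ell(\tilde{\mathbf z}^{\ell-1})$. Put $v=r_{K+1}q(\tilde{\mathbf z}^K)$. We complete the network in one of two ways.

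* **Type I** ($L=K$). Negate the incoming weights and the bias of the third node of layer $K$, so that it outputs $1-z_3^K$. Take $\mathbf d=r_{K+1}(1,1,-1)^T$. Without faults, $f=v$. The symbols $\mathbf u^K,\mathbf z^K$ keep their meaning from before the negation.
* **Type II** ($L=K+1$). Add a hidden layer with a single node, whose net input is $v$ and whose output weight is $d=1/2$. Without faults, $f=d\sigma(v)$.

Call the weight vector $\mathbf w[\mathbf r]$. The layer with gain $r_\ell$ has norm between $r_\ell$ and $Cr_\ell$. Define

$$\gamma_\ell=\prod_{k=\ell+1}^{K+1}r_k,\qquad \kappa(\mathbf r)=\max_{1\le\ell\le K+1}r_\ell^2/\gamma_\ell.$$

We describe other weight vectors by

$$\begin{aligned}\mathbf u^\ell&=U_\ell(\tilde{\mathbf z}^{\ell-1})+\gamma_\ell^{-1}\big(\mathbf B^\ell U_\ell(\tilde{\mathbf z}^{\ell-1})+\mathbf s^\ell\big),\\ v&=(1+B)\,r_{K+1}q(\tilde{\mathbf z}^K)+\mathbf s^T\tilde{\mathbf z}^K.\end{aligned} \tag{11}$$

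Here $\mathbf B^\ell\in R^{3\times3}$, $\mathbf s^\ell,\mathbf s\in R^3$ and $B\in R$. In Type I we fix $s_3=0$, as the output node has no bias. In Type II we also let $d=1/2+\eta_d$.

Let $\boldsymbol\eta$ collect these coordinates. Then $\mathbf w=\mathbf w[\mathbf r]+\mathbf S\boldsymbol\eta$ for an invertible matrix $\mathbf S$. A column of $\mathbf S$ that belongs to the layer with gain $r_\ell$ is supported on that layer and has norm at most $Cr_\ell/\gamma_\ell$. Hence

$$\|\mathbf S^T\mathbf w[\mathbf r]\|\le C\kappa(\mathbf r). \tag{12}$$

### B. Test Inputs

Let $H$ be the plane $q=0$. For $\boldsymbol\zeta\in H$ and $|v_0|\le1/4$, define backwards

$$\mathbf z^K=\boldsymbol\zeta+\frac{v_0}{3r_{K+1}}\mathbf 1,\qquad \mathbf u^\ell=\sigma^{-1}(\mathbf z^\ell),\qquad \mathbf z^{\ell-1}=\mathbf z_*+\mathbf P\mathbf u^\ell+\frac{\bar u^\ell-u_*}{3r_\ell}\mathbf 1, \tag{13}$$

where $\bar u^\ell$ is the mean of the entries of $\mathbf u^\ell$. The last map fixes $\mathbf z_*$. So if $\boldsymbol\zeta$ lies in a small fixed neighborhood of $\mathbf z_*$ and the gains are large, every $\mathbf z^\ell$ lies in $[1/4,1/2]^3$.

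Substitution shows that $U_\ell(\mathbf z^{\ell-1})=\mathbf u^\ell$. On the *test input* $\mathbf x=\mathbf z^0$, the fault-free network $\mathbf w[\mathbf r]$ therefore reproduces (13), with $v=v_0$ and $|f|\le1/2$.

Let $\boldsymbol\delta^\ell=\gamma_\ell^{-1}\partial v/\partial\mathbf u^\ell$ at this input. Back-propagation gives

$$\delta_i^K=g(z_i^K),\qquad \delta_i^{\ell-1}=g(z_i^{\ell-1})\big[(\mathbf 1\mathbf 1^T+\mathbf P/r_\ell)\boldsymbol\delta^\ell\big]_i.$$

The derivative of $v$ in the direction $\boldsymbol\eta$ is

$$Bv_0+\mathbf s^T\mathbf z^K+\sum_{\ell=1}^K(\boldsymbol\delta^\ell)^T(\mathbf B^\ell\mathbf u^\ell+\mathbf s^\ell). \tag{14}$$

Thus the gradient $\boldsymbol\phi=\nabla_{\boldsymbol\eta}f$ at $\boldsymbol\eta=0$ is continuous in $(1/r_1,\dots,1/r_{K+1})$, up to and including the value zero. At that value, which we call *infinite gain*, all $\mathbf z^\ell$ lie in $H$ and

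$$\delta_i^\ell=G_\ell\,g(z_i^\ell),\qquad G_\ell=\prod_{k=\ell+1}^K\sum_ig(z_i^k).$$

We need two elementary facts.

**(F1)** Let $\psi_0,\psi_1,\psi_2$ be analytic at 0. If $\psi_0+\psi_1\log t+\psi_2\log^2t$ agrees for small $t>0$ with a function analytic at 0, then $\psi_1=\psi_2=0$. Otherwise, absorb that function into $\psi_0$ and divide by the lowest power of $t$ in the three series. A nonzero polynomial in $\log t$ would then tend to zero.

**(F2)** If $\sum_ia_ig(z_i)$ is affine on an open subset of $H$, then all $a_i=0$. Indeed, its second derivatives along $(1,-1,0)$, $(1,0,-1)$ and $(0,1,-1)$ give $a_i+a_k=0$ for all $i\ne k$.

*Lemma 1: At infinite gain, the components of $\boldsymbol\phi$ are linearly independent functions of $(\boldsymbol\zeta,v_0)$.*

**(Proof)** Suppose that $\boldsymbol\eta^T\boldsymbol\phi\equiv0$. In Type I this says that (14) vanishes. In Type II it says that (14) plus $2\eta_d(1+\exp v_0)$ vanishes. Varying $v_0$ gives $B=0$, and in Type II also $\eta_d=0$. What remains is

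$$\mathbf s^T\mathbf z^K+\sum_{\ell=1}^KG_\ell\sum_ig(z_i^\ell)(\mathbf B^\ell\mathbf u^\ell+\mathbf s^\ell)_i=0. \tag{15}$$

Let $\Delta\subset H$ be the open triangle on which all coordinates are positive. The map $\mathbf z\mapsto\mathbf z_*+\mathbf P\sigma^{-1}(\mathbf z)$, which sends $\mathbf z^\ell$ to $\mathbf z^{\ell-1}$, is an analytic diffeomorphism from $\Delta$ onto the *whole* plane $H$. Its inverse sends $\mathbf z'$ to $\sigma(\mathbf P\mathbf z'+t\mathbf 1)$, where $t$ is the unique number making the coordinates sum to one.

We show for $\ell=1,\dots,K$ in turn that $\mathbf s^{\ell-1}=0$ and $\mathbf B^\ell=0$, with the convention $\mathbf s^0=0$. Take $\mathbf z=\mathbf z^\ell$ as the variable, and write $\mathbf u=\sigma^{-1}(\mathbf z)$. By the earlier steps, the terms of (15) with index at most $\ell$ sum to $G_\ell\Phi(\mathbf z)$, where

$$\Phi(\mathbf z)=\sum_ig(z_i)(\mathbf B^\ell\mathbf u+\mathbf s^\ell)_i+\Big(\sum_ig(z_i)\Big)\sum_is_i^{\ell-1}g\big(\tfrac13+(\mathbf P\mathbf u)_i\big).$$

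The other terms of (15), and the positive factor $G_\ell$, are analytic in $\mathbf z$ on all of $H$. Since $\Delta$ is connected, $\Phi$ extends analytically from $\Delta$ to $H$.

Near the midpoint of the side $z_k=0$ of $\Delta$, the entry $u_k$ is $\log z_k$ plus an analytic function, and the other entries of $\mathbf u$ are analytic. Apply (F1) on lines crossing this side. The coefficient of $\log^2z_k$ in $\Phi$ is

$$-\frac19\Big(\sum_ig(z_i)\Big)\Big(3s_k^{\ell-1}+\sum_is_i^{\ell-1}\Big).$$

It vanishes for $k=1,2,3$, which forces $\mathbf s^{\ell-1}=0$. The coefficient of $\log z_k$ is then $\sum_iB_{ik}^\ell g(z_i)$. It also vanishes, so $\mathbf B^\ell=0$ by (F2).

Now (15) reads $\mathbf s^T\boldsymbol\zeta+\sum_is_i^Kg(\zeta_i)=0$. By (F2), $\mathbf s^K=0$. Since an open subset of $H$ spans $R^3$, also $\mathbf s=0$. **Q.E.D.**

Let $N_0$ be the number of weights, including biases. By Lemma 1, we can fix $N_0$ pairs $(\boldsymbol\zeta,v_0)$ whose gradients at infinite gain form a basis. For finite gains, let $\mathbf x_k$ and $\boldsymbol\phi_k$ be the corresponding test inputs and gradients. As functions of $\boldsymbol\eta$, put $f_k=f(\mathbf x_k)$ and

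$$T_k=\sum_{\mathbf b\text{ faulty}}\Pr(\mathbf b)f_{\mathbf b}(\mathbf x_k),\qquad T_k'=\sum_{\mathbf b\text{ faulty}}\Pr(\mathbf b)f_{\mathbf b}(\mathbf x_k)^2,$$

where the sums run over patterns with at least one fault. Let $\tau=p\,r_{K+1}^2$ in Type I, and $\tau=\exp(-r_{K+1}/6)$ in Type II.

*Lemma 2: There is a constant $r_0\ge2$ such that the following hold whenever all gains are at least $r_0$.*

*(i) The matrix $[\boldsymbol\phi_1,\dots,\boldsymbol\phi_{N_0}]$ has an inverse of norm at most $C$.*

*(ii) At $\boldsymbol\eta=0$, the derivatives of order at most two are $O(1)$ for $f_k$, and $O(\tau)$ for $T_k$ and $T_k'$.*

**(Proof)** Part (i) follows from continuity at infinite gain. For (ii), let $\boldsymbol\eta$ be complex, with entries of modulus at most a small constant $\eta_0$. By Cauchy's estimates, it suffices to show that the functions are holomorphic there and have the stated sizes.

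*No fault.* We claim that $\mathbf u^\ell$ differs from its value in (13) by $O(\eta_0/\gamma_\ell)$. If this holds for layer $\ell-1$, then $U_\ell(\mathbf z^{\ell-1})$ changes by $O(r_\ell\eta_0/\gamma_{\ell-1})=O(\eta_0/\gamma_\ell)$; for $\ell=1$ it does not change. In particular it stays bounded, so the added term in (11) is $O(\eta_0/\gamma_\ell)$ too. This proves the claim. In the same way, $v=v_0+O(\eta_0)$. For small $\eta_0$ no pole of $\sigma$ is approached, and $f_k=O(1)$.

*Faults.* Suppose the first faulty layer is $\ell\le K$. In Type I with $\ell=K$, the outputs of the last hidden layer are bounded by the previous paragraph. Otherwise, (13) gives $q(\mathbf z^\ell)=O(1/r_0+\eta_0)$, and a fault removes a term of real part at least $1/4-O(\eta_0)$. Hence $\operatorname{Re}q(\tilde{\mathbf z}^\ell)\le-1/5$ for suitable $r_0$ and $\eta_0$.

Each net input of the next layer equals $r_{\ell+1}q(\tilde{\mathbf z}^\ell)+O(1+\eta_0r_{\ell+1})$, so its real part is at most $-r_{\ell+1}/6$. The values of $\sigma$ there are $O(\exp(-r_{\ell+1}/6))$. Then $\operatorname{Re}q\le-1/5$ again, whatever further faults occur, and the argument repeats.

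In Type II this gives $f_{\mathbf b}=O(\tau)$; a fault in the last node gives $f_{\mathbf b}=0$. In Type I the last hidden layer has bounded outputs, so $f_{\mathbf b}=O(r_{K+1})$, while a fault occurs with probability $O(p)$. In both types, $T_k$ and $T_k'$ are $O(\tau)$. **Q.E.D.**

### C. Local Minima

*Lemma 3: There is a constant $\vartheta>0$ with the following property. If all gains are at least $r_0$, $\alpha\kappa(\mathbf r)\le\vartheta$ and $\tau\le\vartheta$, then there are targets $y_k\in[-1,1]$ for the inputs $\mathbf x_k$ such that $\mathbf w[\mathbf r]$ is a stationary point of $V$ with positive definite Hessian.*

**(Proof)** Let $\pi_0\ge(1-\bar p)^{3L}$ be the probability of no fault. Up to an additive constant,

$$V=\frac1{N_0}\sum_k\Big[\frac{\pi_0}2(y_k-f_k)^2-y_kT_k+\frac12T_k'\Big]+\frac\alpha2\|\mathbf w[\mathbf r]+\mathbf S\boldsymbol\eta\|^2.$$

Evaluate at $\boldsymbol\eta=0$, and write $y_k=f_k+e_k$. The gradient in $\boldsymbol\eta$ vanishes exactly when

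$$\sum_ke_k(\pi_0\boldsymbol\phi_k+\nabla T_k)=N_0\alpha\mathbf S^T\mathbf w[\mathbf r]+\sum_k\big(\tfrac12\nabla T_k'-f_k\nabla T_k\big).$$

For small $\vartheta$, Lemma 2 shows that this linear system has a bounded inverse. Its right side is $O(\vartheta)$, by (12) and Lemma 2. So it has a solution with $e_k=O(\vartheta)$, and then $|y_k|\le1$. The Hessian in $\boldsymbol\eta$ is

$$\frac{\pi_0}{N_0}\sum_k\boldsymbol\phi_k\boldsymbol\phi_k^T+\alpha\mathbf S^T\mathbf S+O(\vartheta).$$

By Lemma 2(i), it is positive definite for small $\vartheta$. **Q.E.D.**

## V. Lower Bounds

### A. Reaching the Large Weights

We now show that algorithm (3) can reach $\mathbf w[\mathbf r]$ from any start. For either type of network, let $\mathcal O$ be the open set of weight vectors with $\sum_i|d_i|<1$ in which every hidden node has a nonzero incoming weight and a nonzero outgoing weight. Biases are not counted in this subsection's conditions on weights.

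*Lemma 4: At each point of $\mathcal O$, the gradients $\nabla f_{\mathbf b}(\mathbf x)$, over all fault patterns and all $\mathbf x\in[-1,1]^3$, span the whole space.*

**(Proof)** Let $\boldsymbol\xi$ be orthogonal to all these gradients, and let a dot denote the derivative along $\boldsymbol\xi$. Choose $\mathbf b$ to leave a chain with one node per layer. Then $u_{\ell+1}=a_{\ell+1}z_\ell+c_{\ell+1}$, where $u_{L+1}=f_{\mathbf b}$ and $c_{L+1}=0$. Suppose first that $a_2,\dots,a_{L+1}$ are nonzero and that $u_1$ is not constant in $\mathbf x$.

Put $h_{L+1}=0$. Define analytic functions $h_L,\dots,h_1$ on $R$ by

$$a_{\ell+1}\,g(z)\,h_\ell(\sigma^{-1}(z))=h_{\ell+1}(a_{\ell+1}z+c_{\ell+1})-\dot a_{\ell+1}z-\dot c_{\ell+1},\qquad 0<z<1. \tag{16}$$

Since $\dot u_{L+1}=0$, the chain rule gives $\dot u_\ell=h_\ell(u_\ell)$. Both $u_1$ and $\dot u_1$ are affine in $\mathbf x$, so $h_1$ is affine.

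If $h_\ell$ is a polynomial of degree at most two, then (F1) applied to (16) shows that it is constant. By (16) again, $h_{\ell+1}$ is then a polynomial of degree at most two. Thus every $h_\ell$ is constant. Comparing coefficients of $z^2$ in (16) shows that every $h_\ell$ is zero. It follows that $\dot a_{\ell+1}=\dot c_{\ell+1}=0$ and $\dot u_1\equiv0$, so $\boldsymbol\xi$ vanishes on the chain.

In $\mathcal O$, such chains cover all biases, all input weights and all nonzero weights. Any remaining weight is zero and lies on a chain whose other links are nonzero. On that chain, $\dot f_{\mathbf b}$ is a nonzero multiple of the corresponding entry of $\boldsymbol\xi$. Hence $\boldsymbol\xi=0$. **Q.E.D.**

*Lemma 5: After decreasing $\vartheta$ if necessary, there is a constant $\alpha_0>0$ such that the following holds. Let $\alpha\le\alpha_0$, let all gains be at least $r_0$, and let $\alpha\kappa(\mathbf r)\le\vartheta$. Then there is a finite set $\mathcal D_0$ of samples, and for each $\varepsilon>0$ a number $\mu_1>0$, with this property. From any start, and for any step sizes at most $\mu_1$ with infinite sum, some finite sequence of samples in $\mathcal D_0$ and fault patterns brings (3) within $\varepsilon$ of $\mathbf w[\mathbf r]$. For a fixed constant step size, its length is bounded over bounded sets of starting points.*

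**(Proof)** Call $\mathbf w$ *steerable* if for every $\boldsymbol\nu\ne0$ some $\omega$ has $\boldsymbol\nu^T\mathbf M(\omega,\mathbf w)>0$.

*Step 1: Leaving the origin.* Set $\alpha=0$ for the moment. Follow the flow of $\mathbf M(\omega,\cdot)$ from $\mathbf w=0$ for a short time, with $\mathbf x=\mathbf 1$ and $y=1$. Keep all nodes working, except the third node of the last hidden layer in Type I. By induction from the output, all weights not attached to that node become positive.

In Type I, continue for a much shorter time with $y=-1$ and with only that node working in its layer. Its output weight becomes negative and its incoming weights become positive. In either type we arrive at a point $\mathbf w^\circ\in\mathcal O$. Fix a closed ball $\mathcal B\subset\mathcal O$ centered there.

*Step 2: A path to $\mathbf w[\mathbf r^0]$, where $\mathbf r^0=(r_0,\dots,r_0)$.* For $\alpha=0$, every point of $\mathcal O$ is steerable. This follows from Lemma 4, because $|f_{\mathbf b}|<1$ and $y=\pm1$ are allowed.

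In Type II, the segment from $\mathbf w^\circ$ to $\mathbf w[\mathbf r^0]$ lies in $\mathcal O$. In Type I, first change the signs of the third node's incoming weights one at a time. Next follow a segment to a copy of $\mathbf w[\mathbf r^0]$ with $\mathbf d$ scaled down. Both moves stay in $\mathcal O$. Finally scale $\mathbf d$ up. During this last move, $|f_k|\le1/4$, and the gradients at the test inputs change only by a positive factor in the hidden coordinates. They still span by Lemma 2(i), so these points are steerable too.

This path and $\mathcal B$ form a compact set that does not depend on $\alpha$. It therefore remains steerable for $\alpha\le\alpha_0$. We also take $\alpha_0$ so small that the flows of Step 1, with decay included, end in the interior of $\mathcal B$.

*Step 3: Increasing the gains.* Join $\mathbf r^0$ to $\mathbf r$ by a path that is linear in the logarithms of the gains. Since $\log\kappa$ is convex in these variables and $\kappa(\mathbf r^0)=r_0^2$, we have $\alpha\kappa\le\vartheta$ along the path, provided $\alpha_0r_0^2\le\vartheta$.

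At a point of the corresponding path of weight vectors, write $\boldsymbol\nu=\mathbf S\boldsymbol\eta$. By Lemma 2(i), some $k$ has $|\boldsymbol\eta^T\boldsymbol\phi_k|\ge\|\boldsymbol\eta\|/C$. Use the input $\mathbf x_k$, no fault, and $y=f_k\pm1/2$ with the appropriate sign. By (12),

$$\boldsymbol\nu^T\mathbf M\ge\big(1/(2C)-C\vartheta\big)\|\boldsymbol\eta\|>0$$

for small $\vartheta$. So this path is steerable.

*Step 4: Following the path.* Let $\mathcal P$ be the union of $\mathcal B$ and the two paths. By compactness, there are $\delta,\lambda>0$ and finitely many $\omega$ such that, for every $\mathbf w$ within $\delta$ of $\mathcal P$ and every unit vector $\boldsymbol\nu$, one of them gives $\boldsymbol\nu^T\mathbf M\ge\lambda$. These choices may depend on $\alpha$ and $\mathbf r$. Let $\mathcal D_0$ consist of their samples and those of Step 1.

We may assume $\varepsilon\le\delta/2$. If $\mathbf w'\in\mathcal P$ and $\varepsilon\le\|\mathbf w-\mathbf w'\|\le\delta$, take $\boldsymbol\nu$ pointing from $\mathbf w$ to $\mathbf w'$. For small $\mu$, the step gives

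$$\|\mathbf w^+-\mathbf w'\|^2\le\|\mathbf w-\mathbf w'\|^2-\mu\lambda\varepsilon.$$

So the distance falls below $\varepsilon$ in finitely many steps. Using points of $\mathcal P$ spaced at most $\delta/2$ apart, we can travel from anywhere in $\mathcal B$ to within $\varepsilon$ of $\mathbf w[\mathbf r]$.

Finally, given any start, let all nodes fail repeatedly. Each such step multiplies $\mathbf w$ by $1-\mu\alpha$, so $\mathbf w$ comes as close to the origin as we wish. Then use the samples and fault patterns of Step 1. The iterates are Euler approximations of those flows, so they end in $\mathcal B$ when $\mu_1$ is small. For a constant step size, each stage has bounded length over bounded sets of starting points. **Q.E.D.**

### B. Sharpness of the Bounds

We choose the gains

$$r_{L+1-j}=\rho^{2\beta_{j-1}},\qquad j=1,\dots,L, \tag{17}$$

together with $r_{L+1}=\rho_0$ in Type I. By (2),

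$$\kappa(\mathbf r)=\max\{\rho_0^2,\rho^2/\rho_0\}\ \text{ in Type I},\qquad \kappa(\mathbf r)=\rho^2\ \text{ in Type II}. \tag{18}$$

*Theorem 3: Let the network have at least three inputs and at least three nodes in each hidden layer, and let $p>0$. For every $\alpha\le\alpha_0$, there is a data set such that, for every $\mathbf w(0)$, the event*

$$\|\mathbf w_j(t)\|\ge\alpha^{-\beta_j}/C\quad\text{for all }j=0,\dots,L \tag{19}$$

*has the following properties.*

*(i) If $\mu(t)\to0$ and $\sum_t\mu(t)=\infty$, then for every $t_0$ it occurs at some $t\ge t_0$ with positive probability.*

*(ii) If the step size is a sufficiently small constant, depending on $\alpha$, then with probability one it occurs infinitely often.*

**(Proof)** When the extra inputs are zero and the extra nodes are faulty, the remaining weights follow (3) for the Type I network. Take $\rho_0=(\vartheta/\alpha)^{1/2}$ and $\rho=\rho_0^{3/2}$. All gains are at least $r_0$, and $\alpha\kappa(\mathbf r)=\vartheta$ by (18). Moreover, $r_{L+1-j}=(\vartheta/\alpha)^{\beta_j}$ for $0\le j\le L$. So (19) holds whenever these weights are within distance 1 of $\mathbf w[\mathbf r]$.

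Use the data set $\mathcal D_0$ of Lemma 5. Every finite sequence of samples and fault patterns has positive probability. Applying the lemma from a late enough time proves (i).

In case (ii), Theorem 1(ii) shows that the iterates eventually stay in a fixed ball. From every point of that ball, Lemma 5 produces (19) within a fixed number of steps, with probability bounded below. The conditional Borel–Cantelli lemma finishes the proof. **Q.E.D.**

*Theorem 4: Let $L\ge1$. For all sufficiently small $\alpha$ and all $p\in[0,\bar p]$, there are a network with three inputs and $L$ hidden layers of at most three nodes, a data set, and a local minimum $\mathbf w^*$ of $V$ with positive definite Hessian, such that*

$$\|\mathbf w_j^*\|\ge\alpha_p^{-\beta_{j-1}}/C,\qquad j=1,\dots,L. \tag{20}$$

*If $p>0$, $\sum_t\mu(t)=\infty$ and $\sum_t\mu(t)^2<\infty$, then for every $\mathbf w(0)$ algorithm (3) converges to $\mathbf w^*$ with positive probability.*

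**(Proof)** We choose the network according to the size of $\alpha+p$.

*Case 1: $\alpha+p\le\vartheta/r_0^2$.* Use Type I, with $\rho_0^2=\vartheta/(\alpha+p)$ and $\rho^2=\vartheta\rho_0/\alpha$. Then $\rho\ge\rho_0\ge r_0$, $\alpha\kappa\le\vartheta$ and $\tau=p\rho_0^2\le\vartheta$. Also $\rho^2=\vartheta^{3/2}/\alpha_p$.

*Case 2: $\alpha+p>\vartheta/r_0^2$.* Use Type II, with $\rho^2=\vartheta/\alpha$. Then $\alpha\kappa=\vartheta$, and for small $\alpha$ we have $\rho\ge r_0$ and $\tau=\exp(-\rho/6)\le\vartheta$. Here $\alpha_p\ge\alpha/C$, so $\rho^2\ge1/(C\alpha_p)$.

In both cases, (17) shows that every point within distance 1 of $\mathbf w[\mathbf r]$ satisfies (20). Lemma 3 supplies $N_0$ samples for which $\mathbf w[\mathbf r]$ is a nondegenerate local minimum.

Form a data set from $Q$ copies of these samples and one copy of $\mathcal D_0$. As $Q\to\infty$, its objective function converges to that of Lemma 3, together with two derivatives, uniformly on compact sets. So for large $Q$ there are $\delta\in(0,1)$, $\lambda>0$ and a stationary point $\mathbf w^*$ within $\delta/4$ of $\mathbf w[\mathbf r]$, such that the Hessian is at least $\lambda\mathbf I$ on the ball of radius $\delta$ about $\mathbf w^*$. Let $M_0$ bound $\|\mathbf M\|$ on that ball.

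Now let $p>0$. By Lemma 5, there is a time $t_1$ with $M_0^2\sum_{t\ge t_1}\mu(t)^2\le\delta^2/4$ at which $\|\mathbf w(t_1)-\mathbf w^*\|\le\delta/2$ with positive probability. Condition on this event. Let $t_*$ be the first later time at which the iterate is outside the ball, and put

$$Y(t)=\|\mathbf w(\min\{t,t_*\})-\mathbf w^*\|^2+M_0^2\sum_{s\ge t}\mu(s)^2.$$

This is a nonnegative supermartingale. Before $t_*$, its conditional expected decrease in one step is at least $2\lambda\mu(t)\|\mathbf w(t)-\mathbf w^*\|^2$. Since $Y(t_1)\le\delta^2/2$, the maximal inequality gives $\Pr(t_*<\infty)\le1/2$.

Almost surely on $\{t_*=\infty\}$, the sequence $Y(t)$ converges and $\sum_t\mu(t)\|\mathbf w(t)-\mathbf w^*\|^2<\infty$. As $\sum_t\mu(t)=\infty$, it follows that $\mathbf w(t)\to\mathbf w^*$. **Q.E.D.**

For $p\le\alpha$, the quantity $\alpha_p$ has order $\alpha^{3/2}$, so (8) and (20) have exponent $\beta_j$. For fixed $p>0$ it has order $\alpha$, and the exponent is $\beta_{j-1}$. Together with Theorems 1 and 3, this establishes the table in Section I.

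## VI. Conclusion

For logistic MLPs trained with node fault injection, weight decay and small steps, the worst-case size of weight layer $j$ has exact order $\alpha^{-\frac12(3/2)^j}$, provided there are at least three inputs and three nodes per hidden layer (Theorems 1 and 3). At stationary points, the worst case over data sets and networks of bounded size is $(\alpha\sqrt{\alpha+p})^{-\frac12(3/2)^{j-1}}$ for $j\ge1$, up to a logarithmic factor. For $p>0$, training can converge to minima of this size from any initial weights (Theorems 2 and 4). We have not determined whether the logarithm in Theorem 2 is necessary.

## References

[1] Sequin C.H. and R.D. Clay, Fault tolerance in feedforward artificial neural networks, *Neural Networks*, Vol.4, 111-141, 1991.

[2] Bolt G., *Fault Tolerance in Multi-layer Perceptrons*, PhD Thesis, University of York, 1992.

[3] Srivastava N., G. Hinton, A. Krizhevsky, I. Sutskever and R. Salakhutdinov, Dropout: A simple way to prevent neural networks from overfitting, *Journal of Machine Learning Research*, Vol.15, 1929-1958, 2014.

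[4] White H., Some asymptotic results for learning in single hidden-layer feedforward network models, *Journal of the American Statistical Association*, Vol.84, 1003-1013, 1989.

[5] Zhang H., W. Wu, F. Liu and M. Yao, Boundedness and convergence of online gradient method with penalty for feedforward neural networks, *IEEE Transactions on Neural Networks*, Vol.20(6), 1050-1054, 2009.

[6] Ho K., C.S. Leung, J. Sum and S.C. Lau, Convergence analysis of node fault injection during training, conference paper, 2010.

[7] Sum J., C.S. Leung and K. Ho, On-line node fault injection training algorithm for MLP networks: Objective function and convergence analysis, *IEEE Transactions on Neural Networks and Learning Systems*, Vol.23(2), 211-222, 2012.

[8] Senen-Cerda A. and J. Sanders, Almost sure convergence of dropout algorithms for neural networks, arXiv:2002.02247, 2020.

[9] Du S.S., W. Hu and J.D. Lee, Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced, *Advances in Neural Information Processing Systems*, Vol.31, 2018.

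[10] Ding T., D. Li and R. Sun, Sub-optimal local minima exist for neural networks with almost all non-linear activations, arXiv:1911.01413, 2019.

[11] Fefferman C., Reconstructing a neural net from its output, *Revista Matemática Iberoamericana*, Vol.10, 507-555, 1994.

[12] Fukumizu K., A regularity condition of the information matrix of a multilayer perceptron network, *Neural Networks*, Vol.9(5), 871-879, 1996.

[13] Benaïm M., Dynamics of stochastic approximation algorithms, *Séminaire de Probabilités XXXIII*, Springer LNM 1709, 1-68, 1999.
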